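# Minimax Policy Evaluation for Continuous Action Bandits with Kinked Dose–Response Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with a continuous dose, $E$ rounds of uniform exploration estimate the value of a dosing rule with mean squared error (MSE) of order $E^{-4/5}$, provided the mean reward has a bounded second derivative in the dose. Plateaus and capacity limits create kinks that violate this condition. We ask how much of the guarantee survives when the second derivative is bounded only from above, as it is for every concave response. We assume Gaussian noise, bounded mean rewards, a known context law, and rules in the interior of the dose range. No smoothness of the reward in the context is assumed.

Exploration that ignores rewards then guarantees only $E^{-2/3}$. For any $N\le e^E$ prespecified rules, we give a two-stage design that estimates each value with MSE $O((\log N)^{2/15}E^{-4/5})$. When the horizon $T$ is at most $N$, no adaptive design improves this order for the worst class of $N$ rules. For $\gamma$-Hölder rules of $p$ uniform covariates, with $\gamma\le1$, the minimax MSE is $E^{-4/5}+E^{-2/3}T^{-2/(12+3p/\gamma)}$ up to powers of $\log T$. A longer horizon can therefore improve the rate polynomially without any additional exploration.

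## 1 Introduction

This paper studies how far the curvature assumption behind inference for continuous action bandits can be weakened. Kim, Santacatterina, Zabih, Mukherjee and Díaz (2026) estimate the value $V(d)=\mathbb E[\mu(S,d(S))]$ of a rule $d$ by kernel smoothing. For a rule reached only through exploration, they obtain MSE $E^{-4/5}$, where $E$ is the exploration mass. Their exploration density is fixed in advance, and their rate depends neither on the number of rules of interest nor, given $E$, on the horizon. We show that all three features rely on a *two-sided* bound on $\partial_a^2\mu$.

The smooth case is well developed. Kernel methods for continuous treatments are due to Kennedy et al. (2017), Kallus and Zhou (2018) and Kallus and Uehara (2020), among others. Kim et al. (2026) extend them to adaptive data and bound the product of regret and MSE from below for a single rule. Ma, Cai and Wei (2026) find sharp tradeoffs between regret and interval length in bandits without contexts, including Hölder bandits.

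Many responses, however, are concave without being smooth. Examples are a benefit that reaches a plateau and a profit capped by capacity. For a single convex curve, Dümbgen et al. (2004) and Cai, Low and Xia (2013) describe what a fixed design achieves. The closest work to ours is Simchowitz et al. (2018), who measure local bias by second differences and sample where it is large. For piecewise linear curves their sampler has nearly parametric error, whereas uniform sampling has error of order $n^{-1/3}$. Their method queries the same curve repeatedly. In a contextual bandit every context has its own curve, which may be seen only once.

Our designs also draw on work on exploration over policy classes. Dudík et al. (2011) and Agarwal et al. (2014) choose a mixture of policies to control the variance of every value estimate, and Krishnamurthy et al. (2020) do so for smoothed continuous policies. Erez et al. (2026) compute such a mixture by exponential weights. Okoroafor et al. (2023) use importance-weighted exponential weights to control interpolation error for monotone functions. We apply these ideas to the smoothing bias of contextual rules. Our design for Hölder rules also uses randomized truncation, as in Rhee and Glynn (2015).

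To our knowledge, minimax rates for contextual policy evaluation under a one-sided curvature bound were not known. In the model of Section 2, we contribute the following.

1. A design with MSE $O((\log N)^{2/15}E^{-4/5})$ for each of $N\le e^E$ rules, and asymptotic normality after undersmoothing.
2. A matching lower bound over all adaptive designs, for a worst-case class with $T\le N\le e^E$. For clipped linear rules in $p$ Gaussian covariates, with $E=T$ and $8\log T\le p\le T$, the rate is $p^{2/15}T^{-4/5}$ up to a logarithmic factor.
3. The joint dependence on $E$ and $T$, up to logarithmic factors, for Hölder rules of order at most one with uniform contexts.

The risk throughout is that of one rule at a time. The dependence on the class is therefore not a multiple-testing penalty. It arises because one design must serve every rule.

## 2 Methods

**Setup and Notation.** In round $t\le T$, a context $S_t$ is drawn independently from a known law $P_S$. The design picks a dose $A_t\in[0,1]$ using $S_t$, the history $\mathcal F_{t-1}$ and its own randomization. It observes $R_t=\mu(S_t,A_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\nu^2)$. For known $L\ge0$ and $\nu>0$, we assume:

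- **(REG1) Boundedness.** The function $\mu$ is measurable and $|\mu|\le1$.
- **(REG2) One-sided curvature.** For every $s$, the function $f(s,a)=\mu(s,a)-La^2/2$ is concave in $a$.
- **(REG3) Interior rules.** Every rule is a measurable map into $[1/4,3/4]$.

Let $\mathcal P^+$ be the set of environments satisfying (REG1) and (REG2). It contains every member of the class $|\partial_a^2\mu|\le L$ of Kim et al. that satisfies (REG1).

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(L,\nu)$, and for Hölder rules also on $(p,\gamma)$.

**Objective.** Dose $0$ is the default. A design has *budget* $E$, where $3\le E\le T$, if $\mathbb E_P\#\{t\le T:A_t\ne0\}\le E$ for all $P\in\mathcal P^+$. For a class $\Pi$ of rules known to the design, define

$$
\mathfrak M(\Pi,T,E)=\inf\ \sup_{d\in\Pi}\ \sup_{P\in\mathcal P^+}\mathbb E_P\big[(\hat V(d)-V_P(d))^2\big],
$$

where the infimum is over designs with budget $E$ and over estimators.

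The budget can be read as regret. When dose $0$ is optimal, a design with budget $E$ has expected regret at most $2E$. Conversely, the lower bounds in Theorems 3 and 4 hold for every algorithm whose expected regret is at most $E$ in all concave environments with optimal dose $0$. Our estimators never use rewards from default rounds, so any exploitation rule may be run in those rounds instead.

**Design and estimator.** Put $Y_t=R_t-LA_t^2/2$. For an integer $K\ge12$, let $b=1/(2K)$ and $x_j=\frac14+(j-\frac12)b$. The *curvature score* of cell $j\in[K]$ is

$$
c_j(s)=f(s,x_j-2b)+f(s,x_j+2b)-f(s,x_j-3b)-f(s,x_j+3b).
$$

We use two kinds of exploration round.

- A **probe** of cell $j$ plays one of these four doses uniformly at random. It returns $Z=\pm4Y$, with the sign of that dose in $c_j$, so that $\mathbb E[Z\mid S=s]=c_j(s)$.
- A **jitter** of cell $j$ plays $A\sim\mathrm{Unif}[x_j-2b,x_j+2b]$.

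Given rules $d_1,\dots,d_N$ with $3\le N\le e^E$, let $j_i(s)\in[K]$ index the grid point nearest to $d_i(s)$. Set

$$
n=\lfloor E/2\rfloor,\qquad K=\big\lceil12(E/\log N)^{1/5}\big\rceil .
$$

*Pilot stage.* In each round $t\le n$, probe a uniformly chosen cell $I_t$. Starting from the uniform distribution $\lambda_1$ on $[N]$, compute

$$
w_t(s,j)=1+K\lambda_t\{i:j_i(s)=j\},\qquad
\hat g_t(i)=\frac{K\,\mathbb I[j_i(S_t)=I_t]\,Z_t}{w_t(S_t,I_t)},
$$

$$
\lambda_{t+1}(i)\propto\lambda_t(i)\exp\{K^{-3}\hat g_t(i)\}.
$$

Note that $\sum_jw_t(s,j)=2K$.

*Main stage.* In round $n+t$, for $t\le n$, choose cell $I=j$ with probability $w_t(S,j)/(2K)$ and jitter it. Let $d$ be any rule with $\|d-d_i\|_\infty\le b/2$ for some $i$, which we fix. For a parameter $J\ge1$, form from this round's data

$$
\Gamma_t=4JK\,\mathbb I\Big[I=j_i(S),\ |A-d(S)|\le\frac{b}{J\,w_t(S,I)}\Big]\,Y,
\qquad
\hat V(d)=\frac1n\sum_{t\le n}\Gamma_t+\frac L2\,\mathbb E[d(S)^2].
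$$

This is an inverse-propensity box-kernel estimator whose bandwidth varies with the round and the context.

### 2.1 Theoretical Results

We begin with bias and variance, turn to MSE and normality, and finish with the lower bounds. Write $f_h(s,a)=\frac1{2h}\int_{a-h}^{a+h}f(s,u)\,du$.

**Lemma 1 (Bias and Variance).** Assume (REG1) and (REG2). Fix $s$, a cell $j$, a dose $a$ with $|a-x_j|\le b$, and a real number $k\ge1$.

(a) The curvature scores are nonnegative, and $\sum_{j'\le K}c_{j'}(s)\lesssim b$.

(b) $0\le f(s,a)-f_{b/k}(s,a)\le c_j(s)/(4k)$.

(c) In a jitter of cell $j$ at context $s$, the statistic $G_k=2k\,\mathbb I[|A-a|\le b/k]\,Y$ has mean $f_{b/k}(s,a)$ and second moment $O(k)$.

The proof is in Appendix A.1. A typical cell has score $O(b^2)$, but a rule that follows a kink can meet scores of order $b$ at every context. The weights remove this discrepancy.

**Lemma 2 (Curvature Balancing).** Let $g_t(i)=\mathbb E_S[c_{j_i(S)}(S)/w_t(S,j_i(S))]$, where $\mathbb E_S$ integrates over a fresh context, and let $\bar g(i)=n^{-1}\sum_{t\le n}g_t(i)$. Under (REG1)–(REG3), $\mathbb E[\bar g(i)^2]\lesssim K^{-4}$ for every $i$.

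The proof is in Appendix A.2.

**Theorem 1 (Mean Squared Error).** Assume (REG1)–(REG3), let $3\le N\le e^E$, and take $J=(\log N)^{1/3}$. For every rule $d$ within sup-distance $b/2$ of some $d_i$,

$$
\mathbb E\big[(\hat V(d)-V(d))^2\big]\lesssim(\log N)^{2/15}E^{-4/5}.
$$

In particular, this bounds $\mathfrak M(\Pi,T,E)$ whenever $|\Pi|\le N$.

**Theorem 2 (Asymptotic Normality).** In the setting of Theorem 1, let $E\to\infty$ and choose $J$ instead so that $J^3/\log N\to\infty$ and $JK/E\to0$. Along any sequence of environments and of rules covered by Theorem 1,

$$
\frac{\hat V(d)-V(d)}{n^{-1}\big(\sum_t\Gamma_t^2\big)^{1/2}}\rightsquigarrow\mathcal N(0,1).
$$

Both theorems are proved in Appendix A.3.

We next show that the exponent $2/15$ cannot be reduced. Let $S\sim\mathcal N(0,I_p)$. For a unit vector $\theta$, put $d_\theta(s)=\frac12+\frac14\mathrm{clip}(\theta^\top s)$, where clip is the projection onto $[-1,1]$.

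**Theorem 3 (Lower Bound).** Let $\Theta$ consist of $N$ unit vectors at pairwise distance at least $1$, with $T\le N\le e^E$. Suppose that either (i) $\Theta$ is orthonormal, or (ii) $E=T$. Then

$$
\mathfrak M(\{d_\theta:\theta\in\Theta\},T,E)\asymp(\log N)^{2/15}E^{-4/5}.
$$

**Corollary 1 (Linear Rules).** Let $\Pi_{\rm lin}=\{d_\theta:\|\theta\|_2=1\}$, with Gaussian contexts as above. If $8\log T\le p\le T$, then

$$
p^{2/15}T^{-4/5}\lesssim\mathfrak M(\Pi_{\rm lin},T,T)\lesssim(p\log T)^{2/15}T^{-4/5}.
$$

Both are proved in Appendix A.5. When nearby contexts receive similar doses, a different design does better than covering numbers would suggest.

**Theorem 4 (Hölder Rules).** Let $P_S$ be uniform on $[0,1]^p$, let $0<\gamma\le1$, and put $r=p/\gamma$. Let $\Pi_\gamma$ be the class of rules with $|d(s)-d(s')|\le\|s-s'\|_\infty^\gamma$. Define

$$
\Phi=E^{-4/5}+E^{-2/3}\,T^{-2/(12+3r)}.
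$$

Then, for all $3\le E\le T$,

$$
E^{-4/5}+\frac{\Phi}{\log T}\ \lesssim\ \mathfrak M(\Pi_\gamma,T,E)\ \lesssim\ \Phi\log^2T .
$$

The lower bound is proved in Appendix A.6. The design and upper bound are in Appendix A.7. All our hard environments for Theorems 3 and 4 are concave in the dose.

For comparison, we record three elementary facts. Part (b) is the observation of Simchowitz et al. (2018) about passive designs, stated for our loss.

**Proposition 1 (Benchmarks).**

(a) For every $\Pi$, a design that ignores rewards attains MSE $O(E^{-2/3})$.

(b) For the constant rules, every design with budget $E$ that ignores rewards has worst-case MSE $\gtrsim E^{-2/3}$.

(c) If (REG2) is replaced by the condition that $\partial_a\mu(s,\cdot)$ has total variation at most $2$, the bound in (b) holds for all designs with budget $E$.

The proof is in Appendix A.4. Beating $E^{-2/3}$ thus requires adaptivity, and a bound on the average size of the curvature cannot replace the one-sided bound.

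### 2.2 Interpretation and Guidelines for Experimental Design

**Where the exponents come from.** The following heuristic explains both rates. A slope change of order $b$, fitted into a dose window of width $b$, moves the mean reward by about $b^2$. If the design cannot locate this kink, a bandwidth $h\le b$ gives bias $bh$ and variance $1/(hE)$. The best choice of $h$ gives MSE $(b/E)^{2/3}$. It remains to find the largest kink that can stay hidden.

- Among $N$ unrelated rules, each window receives about $Eb$ observations. The kink stays hidden if $Eb^5\lesssim\log N$.
- A Hölder rule can move by $b$ independently on each of $b^{-r}$ context cubes. Each cube receives about $Tb^r$ contexts. The kink stays hidden if $Tb^{4+r}\lesssim1$.

**The role of the horizon.** The second threshold involves $T$ rather than $E$, because a design may spend its pilot budget intensively on a few cubes. Suppose $E=T^{1-\alpha}$, the order of the exploration mass in Kim et al. Then $\Phi\asymp E^{-4/5}$ exactly when

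$$
\alpha\ge\frac{r-1}{r+4}.
$$

If the $E$ exploration rounds are instead fixed in advance, the other rounds carry no information in our hard environments. The lower bound then applies with $T=E$, and it is polynomially larger than $E^{-4/5}$ whenever $r>1$.

| Curvature bound | Rules and design | MSE |
|---|---|---|
| Two-sided | Any class, fixed exploration (Kim et al.) | $O(E^{-4/5})$ |
| One-sided | Constant rules, design ignores rewards | $E^{-2/3}$ |
| One-sided | Worst class of $N$ rules, $T\le N\le e^E$ | $(\log N)^{2/15}E^{-4/5}$ |
| One-sided | Lipschitz rules, one uniform covariate | $E^{-4/5}$, up to powers of $\log T$ |
| One-sided | Lipschitz rules, two uniform covariates, $E=T$ | $T^{-7/9}$, up to powers of $\log T$ |

**Recommendations**

- *Run a pilot when kinks are plausible.* One reward-dependent update of the design suffices for all our upper bounds.
- *Jitter around the rules with the most bias.* Our main stage mixes uniform exploration with jittered candidate rules, weighted by curvature rather than reward.
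- *Separate the jitter width from the bandwidth.* In Theorem 1, the ratio of jitter half-width to bandwidth is at least $2(\log N)^{1/3}$.
- *Cluster the pilot when the rules are Hölder.* Measure a random subset of context–dose regions accurately, and reweight.

## 3 Conclusion

Under a one-sided curvature bound, adaptive exploration can recover most or all of the smooth rate $E^{-4/5}$. The remaining cost depends on the policy class. It is $(\log N)^{2/15}$ for the worst class of $N$ rules with $T\le N\le e^E$, and for Hölder rules it depends on the horizon.

Logarithmic gaps remain in Corollary 1 and Theorem 4. We do not determine the rate for Hölder orders above one or for an arbitrary individual class. The finite-class design also requires computation linear in $N$ per round.

## Appendix A. Proofs

The term $\frac L2\mathbb E[d(S)^2]$ is known. In the upper bounds it therefore suffices to estimate $\mathbb E f(S,d(S))$.

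### A.1 Proof of Lemma 1

We suppress $s$.

**(a)** Put $\Delta_i=f(x_{i+1})-f(x_i)$, extending the formula for $x_i$ to all integers. Then $c_j=\Delta_{j-3}-\Delta_{j+2}\ge0$ by concavity. All points involved lie in $[1/8,7/8]$, because $b\le1/24$. On that interval, the chord slopes of a concave function on $[0,1]$ are at most $16\|f\|_\infty$ in absolute value. The sum over $j$ telescopes to ten terms, each of size $O(b)$.

**(b)** Every chord slope within $[x_j-2b,x_j+2b]$ lies between $\Delta_{j+2}/b$ and $\Delta_{j-3}/b$. Hence, for $0\le u\le b$,

$$
0\le2f(a)-f(a-u)-f(a+u)\le u\,c_j/b .
$$

Integrate over $u\in[0,h]$ with $h=b/k$, and divide by $2h$.

**(c)** The window $[a-b/k,a+b/k]$ lies inside the jitter interval and has probability $1/(2k)$. Given that $A$ falls in it, $A$ is uniform there, and $Y$ has bounded second moment. ∎

### A.2 Proof of Lemma 2

Let $\eta=K^{-3}$. We have $\mathbb E[\hat g_t(i)\mid\mathcal F_{t-1}]=g_t(i)$ and $nK^{-5}\asymp\log N$.

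**One-step bounds.** Since $w_t\ge1$,

$$
|\eta\hat g_t(i)|\le|Z_t|,\qquad\hat g_t(i)^2\le K^2Z_t^2\,\mathbb I[I_t=j_i(S_t)].
$$

The indicator has probability $1/K$. Also $\mathbb E[Z_t^2e^{|Z_t|}\mid S_t,I_t]\lesssim1$, because $Z_t$ is a bounded variable plus Gaussian noise. The inequality $e^y\le1+y+y^2e^{|y|}$ now gives

$$
\mathbb E\big[e^{\pm\eta\hat g_t(i)}\mid\mathcal F_{t-1}\big]\le1\pm\eta g_t(i)+CK^{-5}.\tag{1}
$$

Write $u_j(s)=\lambda_t\{i:j_i(s)=j\}$. By Lemma 1(a),

$$
\sum_i\lambda_t(i)g_t(i)=\mathbb E_S\sum_j\frac{u_j(S)\,c_j(S)}{1+Ku_j(S)}\le\frac1K\,\mathbb E_S\sum_jc_j(S)\lesssim K^{-2}.\tag{2}
$$

**Exponential moments.** Let $W_t=\sum_i\exp\{\eta\sum_{u\le t}\hat g_u(i)\}$, so that $W_0=N$. By (1) and (2), $\mathbb E[W_t\mid\mathcal F_{t-1}]\le(1+CK^{-5})W_{t-1}$. For each $i$, therefore,

$$
\mathbb E\exp\Big\{\eta\sum_t\hat g_t(i)\Big\}\le\mathbb EW_n\le N^{C}.
$$

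Iterating (1) with the minus sign gives

$$
\mathbb E\exp\Big\{\eta\sum_t\big(g_t(i)-\hat g_t(i)\big)\Big\}\le N^C .
$$

By Cauchy–Schwarz, $X=\eta n\bar g(i)/2\ge0$ satisfies $\mathbb Ee^X\le N^C$. Thus $\mathbb P(X>C\log N+y)\le e^{-y}$, and $\mathbb EX^2\lesssim\log^2N$. It follows that

$$
\mathbb E[\bar g(i)^2]\lesssim(K^3\log N/n)^2\asymp K^{-4}.\qquad∎
$$

### A.3 Proofs of Theorems 1 and 2

Condition on the pilot. The scores $\Gamma_t$ are then independent. Apply Lemma 1(b) and (c) with $k=Jw_t(S,j_i(S))$. The scores have bounded means, and

$$
\big|\mathbb E[\hat V(d)\mid\text{pilot}]-V(d)\big|\le\bar g(i)/(4J).\tag{3}
$$

At every context, the indicator in $\Gamma_t$ has probability exactly $1/(4JK)$. Hence, uniformly over the pilot,

$$
4\nu^2JK\le\mathbb E[\Gamma_t^2\mid\text{pilot}]\lesssim JK,\qquad\mathbb E[\Gamma_t^4\mid\text{pilot}]\lesssim(JK)^3.\tag{4}
$$

**Mean squared error.** By (3), (4) and Lemma 2, the MSE is $O(K^{-4}J^{-2}+JK/n)$. For $J=(\log N)^{1/3}$, both terms have order $(\log N)^{2/15}E^{-4/5}$.

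**Normality.** Let $\Sigma=\sum_t\mathrm{Var}(\Gamma_t\mid\text{pilot})$. Since $JK\to\infty$ and the means are bounded,

$$
\Sigma\asymp nJK,\qquad\Sigma^{-1}\sum_t\mathbb E[\Gamma_t^2\mid\text{pilot}]\to1.
$$

By (4), $\Sigma^{-2}\sum_t\mathbb E[\Gamma_t^4\mid\text{pilot}]\lesssim JK/n\to0$ uniformly over the pilot. This gives Lyapunov's condition. By Chebyshev's inequality it also gives $\sum_t\Gamma_t^2/\Sigma\to1$ in probability.

Finally, by Lemma 2, the bias (3) divided by $\Sigma^{1/2}/n$ is

$$
O_p\big((nK^{-5}J^{-3})^{1/2}\big)=O_p\big((\log N/J^3)^{1/2}\big)=o_p(1).
$$

Slutsky's lemma completes the proof. ∎

### A.4 Hard environments and proof of Proposition 1

In the lower bounds, $b$ is a free parameter. For $0<h\le b\le1/8$, define

$$
\mu_0(a)=-\tfrac12a^2,\qquad\psi_b(u)=\tfrac12(b-|u|)_+^2,\qquad\psi_{b,h}=\psi_b-\tfrac bh\,\psi_h .
$$

We call $\psi_b$ a *kink* and $\psi_{b,h}$ its *rounding*. Their difference vanishes for $|u|\ge h$, lies in $[0,bh/2]$, and equals $bh/2$ at $u=0$.

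**Lemma 3.** Suppose each $\mu(s,\cdot)$ is $\mu_0$ plus finitely many translates of $\psi_b$ or $\psi_{b,h}$, with centers in $[1/4,3/4]$ at mutual distance at least $2b$. Then $\mu$ is concave in the dose, belongs to $\mathcal P^+$, and has optimal dose $0$. Under either the budget constraint or the regret constraint of Section 2,

$$
\mathbb E\#\{t\le T:A_t\ge1/8\}\le128E.\tag{5}
$$

*Proof.* As distributions,

$$
\psi_b''=\mathbb I[|u|<b]-2b\,\delta_0,\qquad\psi_{b,h}''=\mathbb I[|u|<b]-\tfrac bh\,\mathbb I[|u|<h].
$$

Both are at most $1$, the windows are disjoint, and $\mu_0''=-1$. So $\mu(s,\cdot)$ is concave. It agrees with $\mu_0$ on $[0,1/8]\cup[7/8,1]$, and hence decreases from $0$ to $-1/2$. Every dose of at least $1/8$ incurs regret at least $1/128$, which gives (5). ∎

We use two standard facts (see Tsybakov, 2009, Chapter 2, for the second and for Pinsker's inequality). First, let $P,P'$ have means $\mu,\mu'$, and put $D_t=(\mu-\mu')(S_t,A_t)$. Under $P$, the log-likelihood ratio of the data up to a stopping time $\sigma\le T$ is

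$$
\Lambda_\sigma=\sum_{t\le\sigma}\Big(\frac{D_t^2}{2\nu^2}+\frac{D_t\epsilon_t}{\nu^2}\Big),
\qquad\text{so that}\qquad
\mathrm{KL}=\frac1{2\nu^2}\,\mathbb E_P\sum_{t\le\sigma}D_t^2.\tag{6}
$$

Second, Le Cam's two-point inequality states that if the laws of the full data have total variation distance at most $1/2$, then every estimator satisfies

$$
\max_{\tilde P\in\{P,P'\}}\mathbb E_{\tilde P}\big[(\hat V(d)-V_{\tilde P}(d))^2\big]\ge\tfrac1{16}\big(V_P(d)-V_{P'}(d)\big)^2.\tag{7}
$$

Comparing $\mu_0$ with $\mu_0-cT^{-1/2}$ gives $\mathfrak M\gtrsim1/T$. We may therefore assume in all lower bounds that $T$ exceeds any fixed constant.

**Proof of Proposition 1.** For (a), take $K=12$ and jitter a uniformly chosen cell $I$ in each of $\lfloor E\rfloor$ rounds. Let $j_d(S)$ index the grid point nearest to $d(S)$. Average $K\,\mathbb I[I=j_d(S)]\,G_k$, with $a=d(S)$ and $k=E^{1/3}$. By Lemma 1, the MSE is $O(k^{-2}+k/E)$.

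For (b) and (c), take $h=cE^{-1/3}$ with $c$ small. The interval $[1/4,3/4]$ contains $\lfloor1/(4h)\rfloor$ disjoint open intervals of half-width $h$. Under $\mu_0$, one of them, centered at $z$ say, receives $O(hE)$ doses in expectation.

In (b), this count is the same in every environment, and we compare $\mu_0+\psi_{1/8}(\cdot-z)$ with its rounding. In (c), we compare $\mu_0$ with $\mu_0+\frac14(h-|\cdot-z|)_+$. In each case the divergence is $O(Eh^3)=O(c^3)$, and the values of the constant rule $z$ differ by order $h$. Pinsker's inequality and (7) apply. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Theorem 1 gives the upper bound. For the lower bound, take a small constant $c\le1/8$ and set

$$
b=c(\log N/E)^{1/5},\qquad h=b(\log N)^{-1/3}.
$$

Until $c$ is fixed in Step 4, implicit constants do not depend on it. Since $1\le\log N\le E\le N$,

$$
b^4(b+N^{-1/3})E\le2c^4\log N,\qquad b^2h^2(h+N^{-1/3})E\le2c^4.\tag{8}
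$$

Let $P_\theta$ have mean

$$
\mu_0(a)+\mathbb I[|\theta^\top s|\le1]\,\psi_b(a-d_\theta(s)),
$$

and let $P_\theta'$ use $\psi_{b,h}$ instead. Their values at $d_\theta$ differ by at least $bh/4$.

Draw $\theta$ uniformly from $\Theta$ and run the design under $P_\theta$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the joint law, and $q_t$ for the posterior of $\theta$ given $\mathcal F_t$. For each $\theta$, define the stopping time

$$
\sigma_\theta=\inf\{t:q_t(\theta)>N^{-2/3}\}.
$$

We show that the design cannot concentrate its doses on the kink before $\sigma_\theta$, and that $\sigma_\theta$ is unlikely to be reached.

**Step 1: a diffuse posterior predicts the dose poorly.** Let $q$ be a sub-probability on $\Theta$ with all atoms at most $N^{-2/3}$. For $0<w\le1/8$, put $\bar w=w+N^{-1/3}$ and

$$
X_q(s)=\sup_y\,q\{\theta:|\theta^\top s|\le1,\ |\theta^\top s-y|\le4w\}.
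$$

We claim that

$$
\mathbb EX_q(S)\lesssim\bar w,\qquad\text{and in case (i)}\qquad\mathbb P\big(X_q(S)>18\bar w\big)\lesssim N^{-2}.\tag{9}
$$

The first bound uses the Fourier method familiar from projection theorems (Kaufman, 1968). For $\zeta\sim\mathcal N(0,(4w)^{-2})$, we have $\mathbb I[|u|\le4w]\le e^{1/2}\,\mathbb E_\zeta e^{i\zeta u}$. Hence

$$
X_q(S)\le e^{1/2}\,\mathbb E_\zeta\Big|\sum_\theta q(\theta)e^{i\zeta\theta^\top S}\Big|.
$$

By the separation of $\Theta$,

$$
\mathbb E_S\Big|\sum_\theta q(\theta)e^{i\zeta\theta^\top S}\Big|^2=\sum_{\theta,\theta'}q(\theta)q(\theta')e^{-\zeta^2\|\theta-\theta'\|^2/2}\le N^{-2/3}+e^{-\zeta^2/2}.
$$

Taking square roots and using $\mathbb E_\zeta e^{-\zeta^2/4}\lesssim w$ proves the first bound.

In case (i), the variables $\theta^\top S$ are independent standard normals. Partition $\mathbb R$ into intervals of length $\bar w$. For one such interval, let $M$ be the $q$-mass of those $\theta$ for which $\theta^\top S$ falls in it. Then $M$ is a sum of independent terms in $[0,N^{-2/3}]$, with mean at most $\bar w/2$. Therefore

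$$
\mathbb Ee^{N^{2/3}M}\le e^{(e-1)N^{2/3}\bar w/2}\le e^{N^{2/3}\bar w},\qquad\mathbb P(M>2\bar w)\le e^{-N^{1/3}}.
$$

At most $4N^{1/3}$ intervals meet $[-1,1]$, and a window of length $8w$ meets at most nine intervals. A union bound completes the proof of (9).

**Step 2: counting doses near the kink.** Define

$$
n_\theta(w)=\#\{t\le\sigma_\theta\wedge T:\ |\theta^\top S_t|\le1,\ |A_t-d_\theta(S_t)|\le w\}.
$$

The sub-probability $q^{(t)}(\theta)=q_{t-1}(\theta)\,\mathbb I[\sigma_\theta\ge t]$ is $\mathcal F_{t-1}$-measurable, and its atoms are at most $N^{-2/3}$. Given $\mathcal F_{t-1}$, the pair $(S_t,A_t)$ is independent of $\theta$, and $S_t$ is standard Gaussian. Consequently,

$$
\bar{\mathbb E}\,n_\theta(w)\le\sum_{t\le T}\bar{\mathbb E}\big[X_{q^{(t)}}(S_t)\,\mathbb I[A_t\ge1/8]\big]\lesssim(w+N^{-1/3})E.\tag{10}
$$

In case (ii), the last step uses the first bound in (9) and $T=E$. In case (i), it uses the second bound, (5), $X_q\le1$, and $TN^{-2}\le N^{-1}$.

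**Step 3: the true rule is rarely singled out.** Let $\Lambda_t(\theta)$ be the log-likelihood ratio of $P_\theta$ against the environment $\mu_0$. Put $\bar L_t=N^{-1}\sum_{\theta'}e^{\Lambda_t(\theta')}$, so that

$$
Nq_t(\theta)=e^{\Lambda_t(\theta)}/\bar L_t .
$$

Under $\bar{\mathbb P}$, the process $1/\bar L_t$ is a positive $\mathcal F_t$-martingale with mean one. By the maximal inequality, it ever exceeds $N^{1/6}$ with probability at most $N^{-1/6}$. Outside that event, $\sigma_\theta\le T$ forces $\Lambda_{\sigma_\theta}(\theta)>\frac16\log N$.

On the other hand, (6), (8) and (10) give

$$
\bar{\mathbb E}\,|\Lambda_{\sigma_\theta\wedge T}(\theta)|\lesssim b^4\,\bar{\mathbb E}n_\theta(b)+\big(b^4\,\bar{\mathbb E}n_\theta(b)\big)^{1/2}\lesssim c^2\log N.
$$

By Markov's inequality, $\bar{\mathbb P}(\sigma_\theta\le T)\le N^{-1/6}+Cc^2$.

**Step 4: the rounding is not detected.** For any event $F\in\mathcal F_T$, the event $F\cap\{\sigma_\theta>T\}$ is determined by the data stopped at $\sigma_\theta\wedge T$. Applying (6) and Pinsker's inequality to the stopped data gives

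$$
\mathrm{TV}(P_\theta,P_\theta')\le P_\theta(\sigma_\theta\le T)+C\big(b^2h^2\,\mathbb E_\theta n_\theta(h)\big)^{1/2}.
$$

By Step 3, Jensen's inequality, (8) and (10), the average of the right side over $\theta$ is at most $N^{-1/6}+Cc^2$. This is at most $1/2$ for small $c$ and large $N$. Thus (7) applies to some $\theta$, and

$$
\mathfrak M\gtrsim b^2h^2\asymp(\log N)^{2/15}E^{-4/5}.\qquad∎
$$

**Proof of Corollary 1.** By the Gilbert–Varshamov bound, $\{\pm p^{-1/2}\}^p$ contains $N=\lceil e^{p/8}\rceil$ vectors at pairwise Hamming distance at least $p/4$. Their Euclidean distances are at least $1$, and $T\le N\le e^T$. Theorem 3(ii) gives the lower bound.

For the upper bound, we may assume $T$ is large. Redefine every rule to equal $1/2$ on $\{\|s\|_2>T\}$. This set has probability at most $p/T^2\le1/T$, so each value changes by at most $2/T$.

The unit sphere has a $T^{-2}$-net with at most $N=T^{3p}$ points. It approximates the modified rules in sup norm within $1/(4T)$. If $\log N\le T$, then $1/(4T)\le b/2$ and Theorem 1 applies. Otherwise $(p\log T)^{2/15}T^{-4/5}\gtrsim T^{-2/3}$, and Proposition 1(a) applies. ∎

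### A.6 Proof of Theorem 4: lower bound

Write $\ell=\log T$.

**Construction.** For $0<h\le b\le1/8$, let $m_0=\lfloor(4b)^{-1/\gamma}\rfloor$. Split $[0,1]^p$ into $m=m_0^p\asymp b^{-r}$ equal cubes $Q$. Let $Q^\circ$ be the concentric cube with half the side length. On $Q$, define

$$
\phi(s)=\min\{1,\,4m_0\,\mathrm{dist}_\infty(s,\partial Q)\},
$$

which equals $1$ on $Q^\circ$.

Let $K=\lfloor1/(8b)\rfloor$ and $y_j=\frac14+(4j-2)b$ for $j\le K$. Draw independent $\omega_{Q,j}\sim\mathrm{Unif}[-1,1]$, and put $z_{Q,j}=y_j+b\,\omega_{Q,j}$. For $s\in Q$, set

$$
d_{\omega,j}(s)=y_j+b\,\omega_{Q,j}\,\phi(s),\qquad
\mu_\omega(s,a)=\mu_0(a)+\mathbb I[s\in Q^\circ]\sum_{j\le K}\psi_b(a-z_{Q,j}).
$$

Each $d_{\omega,j}$ belongs to $\Pi_\gamma$, because

$$
|d_{\omega,j}(s)-d_{\omega,j}(s')|\le4b\min\{1,m_0\|s-s'\|_\infty\}\le4b\,m_0^\gamma\|s-s'\|_\infty^\gamma\le\|s-s'\|_\infty^\gamma .
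$$

Let $P_\omega$ have mean $\mu_\omega$, and let $P_{\omega,j}$ round the $j$-th kink in every cube. Lemma 3 covers both. Their values at $d_{\omega,j}$ differ by $2^{-p}bh/2$.

**Counting doses near the kinks.** Define

$$
F_{t,Q,j}=\mathbb I[S_t\in Q^\circ,\ |A_t-z_{Q,j}|<h],\qquad n(h)=\sum_{t,Q,j}F_{t,Q,j}.
$$

Let $\bar{\mathbb E}$ average $\mathbb E_{P_\omega}$ over $\omega$. We claim that

$$
\bar{\mathbb E}\,n(h)\lesssim Eh/b+1\tag{11}
$$

if either $h=b$, or $b=c(T\ell)^{-1/(4+r)}$ with $c$ small. The first case follows from (5).

In the second case, fix $(t,Q,j)$. Obtain $\tilde\omega$ from $\omega$ by redrawing coordinate $(Q,j)$ independently. Let $\Lambda$ be the log-likelihood ratio of $P_\omega$ against $P_{\tilde\omega}$ for the history through $(S_t,A_t)$. In (6) we have $|D_u|\le\frac12b^2\,\mathbb I[S_u\in Q]$.

Put $x=6\ell$ and $v=x^2b^4/(4\nu^2)$. For small $c$, we have $v\le1$ and $2vT/m\le x/2$. Each context falls in $Q$ with probability $1/m$, whatever the design does. Successive conditioning therefore gives

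$$
\mathbb E_{P_\omega}e^{x\Lambda}\le\Big(1+\frac{e^v-1}{m}\Big)^T\le e^{2vT/m}\le e^{x/2},
$$

and so $P_\omega(\Lambda>1)\le e^{-x/2}=T^{-3}$.

On $\{\Lambda\le1\}$, change measure from $P_\omega$ to $P_{\tilde\omega}$ at the cost of a factor $e$. Under the new measure, $\omega_{Q,j}$ is uniform and independent of the data. Since $\tilde\omega$ has the same law as $\omega$,

$$
\bar{\mathbb E}F_{t,Q,j}\le T^{-3}+e\,\frac hb\,\bar{\mathbb P}\big(S_t\in Q^\circ,\ |A_t-y_j|<2b\big).
$$

For fixed $t$, the events on the right are disjoint and imply $A_t\ge1/8$. Also $mK\le T^2$ for large $T$. Summing and applying (5) proves (11).

**Conclusion.** By (6) and (11), the average of $\mathrm{KL}(P_\omega\|P_{\omega,j})$ over $\omega$ and $j$ is at most a constant times

$$
\frac{b^2h^2}{K}\Big(\frac{Eh}b+1\Big)\lesssim Eb^2h^3+b^5 .
$$

Whenever this is small enough, Pinsker's inequality and (7) give $\mathfrak M\gtrsim b^2h^2$.

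Taking $h=b=cE^{-1/5}$ yields $\mathfrak M\gtrsim E^{-4/5}$.

Now take $b=c(T\ell)^{-1/(4+r)}$. If $b\ge cE^{-1/5}$, then $h=(c^5/(Eb^2))^{1/3}\le b$ is admissible and yields $\mathfrak M\gtrsim(b/E)^{2/3}$. If $b<cE^{-1/5}$, that bound already follows from $\mathfrak M\gtrsim E^{-4/5}$. Finally, $(b/E)^{2/3}\gtrsim E^{-2/3}T^{-2/(12+3r)}/\ell$. ∎

### A.7 Proof of Theorem 4: upper bound

The design first estimates a coarsely smoothed value. It then corrects the smoothing bias on a random subset of context–dose regions.

**Parameters.** Let $\ell=\log T$. For a large constant $C_1\ge2$, set

$$
b_0=\max\{E^{-1/5},(\ell^2/T)^{1/(4+r)}\},\qquad K=\Big\lfloor\frac1{2C_1b_0}\Big\rfloor .
$$

If $K<12$, then $E$ is bounded and the estimate $0$ suffices. Otherwise use the grid of Section 2, with $b=1/(2K)\in[C_1b_0,2C_1b_0]$. Put $\varepsilon=(b/E)^{1/3}$. Since $Eb^5\ge8$, we have $\varepsilon\le b^2/2$.

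Split $[0,1]^p$ into $m=\lceil(2/b)^{1/\gamma}\rceil^p\asymp b^{-r}$ equal cubes $Q$. With an implicit constant free of $C_1$,

$$
T/m\gtrsim C_1^4\,\ell^2\,b^{-4}.\tag{12}
$$

For $d\in\Pi_\gamma$, let $j_d(Q)$ index the grid point nearest to the value of $d$ at the center of $Q$. Then $|d(s)-x_{j_d(Q)}|\le b$ throughout $Q$, so Lemma 1 applies with $a=d(s)$.

Call a pair $B=(Q,j)$ a *box*, and put $c_B=\mathbb E[c_j(S)\mid S\in Q]$.

**Pilot stage.** Let $\mathcal T=\{1,\frac12,\frac14,\dots,\tau_{\min}\}$, where $\tau_{\min}\in(b^2/2,b^2]$. Then $|\mathcal T|\lesssim\ell$. For $\tau\in\mathcal T$, define

$$
n(\tau)=\lceil C_0\ell/\tau^2\rceil,\qquad\kappa(\tau)=\min\{1,M\tau^2\},\qquad M=\frac{c_2E}{mK\ell^2}.
$$

We fix $C_0$ large first, then $c_2$ small, and then $C_1$ large.

Draw independent $U_B\sim\mathrm{Unif}[0,1]$. Give box $B$ the quota

$$
n_B=\max\{n(\tau):U_B\le\kappa(\tau)\},\qquad\max\emptyset=0.
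$$

During the first $\lfloor T/2\rfloor$ rounds, when a context falls in $Q$, probe the first cell whose quota in $Q$ is unfilled. Play the default dose if there is none. If some quota remains unfilled at the end, stop exploring and output $0$.

We have $\mathbb En_B\le\sum_\tau\kappa(\tau)n(\tau)\lesssim M\ell^2$. For small $c_2$, the expected total quota of each cube is therefore at most $E/(16m)\le T/(16m)$.

Each quota is $O(\ell b^{-4})$. By (12), this is an arbitrarily small multiple of $T/(m\ell)$ when $C_1$ is large. Chernoff's bounds then show that each of the following has probability at most $T^{-3}$:

- a given cube's total quota exceeds $T/(8m)$;
- a given cube receives fewer than $T/(8m)$ contexts during the pilot.

Since $m\le T$, all quotas are filled with probability at least $1-2T^{-2}$.

**Resolution and retention.** The probing schedule depends only on $(U_B)$ and on the sequence of cubes visited. We may thus regard the probes of each box as the initial segment of an infinite i.i.d. sequence with mean $c_B$. These sequences are uniformly sub-Gaussian and independent of $(U_B)$. Let $\bar Z_B(\tau)$ be the mean of the first $n(\tau)$ terms.

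Let $\tau_B$ be the largest $\tau\in\mathcal T$ with $\bar Z_B(\tau)\ge2\tau$, or $\tau_{\min}$ if there is none. Put

$$
\kappa_B=\kappa(\tau_B),\qquad\chi_B=\mathbb I[U_B\le\kappa_B].
$$

A filled quota reveals $\bar Z_B(\tau)$ for all $\tau$ with $\kappa(\tau)\ge U_B$, which is an upper segment of $\mathcal T$. The design can therefore compute $\chi_B$, and can compute $\tau_B$ whenever $\chi_B=1$. It needs nothing else.

We analyze the ideal procedure that always has access to these quantities. It agrees with the actual procedure when all quotas are filled.

Let $\mathcal G$ be the event that $|\bar Z_B(\tau)-c_B|\le\tau$ for all $B$ and $\tau$. There are $O(T^2)$ such pairs, so $\mathbb P(\mathcal G^c)\le T^{-2}$ for large $C_0$.

On $\mathcal G$, we have $\tau_B\le c_B+b^2$. If $\tau_B<1$, the test failed at level $2\tau_B$, so $c_B\le6\tau_B$. If $\tau_B=1$, then $c_B\lesssim\tau_B$ by boundedness. With Lemma 1(a), there is thus a constant $C_3$ such that on $\mathcal G$,

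$$
c_B\lesssim\tau_B,\qquad\sum_j\tau_{(Q,j)}\le C_3b\quad\text{for every }Q.\tag{13}
$$

**Coarse stage.** In each of the next $\lfloor E/4\rfloor$ rounds, jitter a uniformly chosen cell $I$. With $Q$ the cube containing the context, average $K\,\mathbb I[I=j_d(Q)]\,G_1$. The result $\hat V_0$ is unbiased for $V_0=\mathbb Ef_b(S,d(S))$ and has variance $O(K/E)$.

**Correction stage.** Define

$$
k_B=\frac{\tau_B}\varepsilon\ge1,\qquad v_B=\frac{k_B}{\kappa_B},\qquad H_Q=\sum_j\chi_{(Q,j)}\,v_{(Q,j)},\qquad\bar H=\frac{C_3bT}{\varepsilon E}.
$$

In each of the next $\lfloor T/4\rfloor$ rounds, at a context in $Q$, jitter cell $I=j$ with probability

$$
\pi_B=\frac{\chi_Bv_B}{H_Q+\bar H},\qquad B=(Q,j).
$$

Play the default dose with the remaining probability.

From now on, $B$ denotes $(Q,j_d(Q))$. The score of a round is $(G_{k_B}-G_1)/(\kappa_B\pi_B)$ if cell $j_d(Q)$ was jittered, and $0$ otherwise. Let $\hat V_1$ be the average score. The final estimate is $\hat V_0+\hat V_1+\frac L2\mathbb E[d(S)^2]$, clipped to $[-1,1]$.

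**Budget.** Condition on the probe sequences, suppose $\mathcal G$ holds, and write $\mathbb E_U$ for expectation over $(U_B)$. The retention indicators are then independent Bernoulli variables. By (13),

$$
\mathbb E_UH_Q=\sum_jk_{(Q,j)}\le C_3b/\varepsilon=\bar HE/T.\tag{14}
$$

A correction round explores with probability at most $H_Q/\bar H$. Allowing for $\mathcal G^c$, the three stages use at most $E/16$, $E/4$ and $E/4+1$ exploration rounds in expectation. The total is at most $E$.

**Error.** Keep the same conditioning, and put

$$
e_B=\mathbb E\big[f_{b/k_B}(S,d(S))-f_b(S,d(S))\mid S\in Q\big].
$$

By Lemma 1(b) and (13), $|e_B|\le c_B/4\lesssim\tau_B$. Given $(U_B)$ as well, the mean of $\hat V_1$ is $m^{-1}\sum_Q\chi_Be_B/\kappa_B$. Besides the variance of $\hat V_0$, there are three sources of error.

*Smoothing bias.* By Lemma 1(b) and (13),

$$
0\le\mathbb Ef(S,d(S))-V_0-\frac1m\sum_Qe_B\le\frac1m\sum_Q\frac{c_B}{4k_B}\lesssim\varepsilon .
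$$

*Variance from retention.* The variance over $(U_B)$ of the conditional mean is

$$
\frac1{m^2}\sum_Qe_B^2\Big(\frac1{\kappa_B}-1\Big)\lesssim\frac1{mM}\lesssim\frac{K\ell^2}E .
$$

*Variance from sampling.* By Lemma 1(c), the second moment of one score given $(U_B)$ is at most a constant times

$$
\frac1m\sum_{Q:\,\chi_B=1}\frac{k_B}{\kappa_B^2\pi_B}=\frac1m\sum_Q\frac{\chi_B}{\kappa_B}\,(H_Q+\bar H).
$$

By independence of the retention indicators and (14),

$$
\mathbb E_U\Big[\frac{\chi_B}{\kappa_B}(H_Q+\bar H)\Big]\le v_B+2\bar H .
$$

Moreover, by (13) and $\tau_B>b^2/2$,

$$
v_B=\max\Big\{\frac{\tau_B}\varepsilon,\frac1{M\tau_B\varepsilon}\Big\}\lesssim\frac b\varepsilon+\frac{mK\ell^2}{Eb^2\varepsilon}\lesssim\bar H,
$$

where the last step uses $m\ell^2\lesssim Tb^4$ from (12). The expected sampling variance is therefore

$$
O(\bar H/T)=O\big(b/(\varepsilon E)\big)=O(\varepsilon^2).
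$$

**Combining.** Clipping cannot increase the error, and it limits the contribution of $\mathcal G^c$ and of unfilled quotas to $O(T^{-2})$. Since $K\lesssim E^{1/5}$ and $b\asymp b_0$,

$$
\mathbb E\big[(\hat V(d)-V(d))^2\big]\lesssim(b/E)^{2/3}+\frac{K\ell^2}E+T^{-2}\lesssim\Phi\,\ell^2 .
$$

The design does not depend on $d$, and the bound is uniform over $\Pi_\gamma$ and $\mathcal P^+$. ∎
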